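# Blocks estimators uniformly in the block size: PoT framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Peak-over-Threshold framework, disjoint and sliding blocks estimators of a cluster index are asymptotically equivalent if the block size is fixed in advance. We ask what happens when it is chosen from the data. Let $r_n$ be the largest block size allowed and $w_n$ the exceedance probability. For geometrically mixing series, the central limit theorem for sliding blocks survives every choice under the usual condition $r_nw_n\to0$. For disjoint blocks and non-additive functionals, it survives every choice if and only if $r_nw_n\log n\to0$. We find the exact selection bias at the critical scale. Behind this is a Gumbel limit theorem for the largest standardized difference between the two estimators. It covers small and large blocks, and its normalization changes at $r_n\asymp\sqrt{n\log n}$.

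## 1 Introduction

Let $X=\{X_j,j\in\mathbb Z\}$ be a regularly varying stationary series in $\mathbb R^d$, let $u_n\to\infty$, and put $w_n=\mathbb P(|X_0|>u_n)$. For a cluster functional $H$ write
$$H(a,b]=H(u_n^{-1}X_{a+1},\dots,u_n^{-1}X_b).$$
The cluster index $\nu^*(H)$ is approximated by $\nu_{n,r}=\mathbb E H(0,r]/(rw_n)$. Its disjoint and sliding blocks estimators with block size $r$ are
$$
\tilde\nu_{n,r}=\frac1{nw_n}\sum_{k=0}^{\lfloor n/r\rfloor-1}H(kr,kr+r],\qquad
\tilde\mu_{n,r}=\frac1{nrw_n}\sum_{i=0}^{n-r}H(i,i+r].
$$
The main example is the indicator that a block contains an exceedance, which gives the extremal index $\vartheta$.

Limit theory for disjoint blocks is due to Drees and Rootzén [8]; see also [10]. Take one deterministic sequence $r_n$ with $r_nw_n\to0$, the Peak-over-Threshold (PoT) condition. Then the two estimators have the same normal limit, by Drees and Neblung [7] for the extremal index and by Cissokho and Kulik [6] in general. Chen and Kulik [3] explain this through an expansion of $\tilde\nu_{n,r_n}-\tilde\mu_{n,r_n}$, and find different behaviour for small and large blocks. Their paper is our starting point.

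In applications, the estimator is computed for many values of $r$ and one is then selected; see [2] for a recent discussion. The closest result we know is that of Zou, Volgushev and Bücher [16], a central limit theorem for *sliding* block maxima that is uniform in the block size. We know of no result on the maximum of a disjoint blocks estimator over block sizes.

**The goal of the paper.** We determine when the two estimators are equivalent for all block sizes simultaneously. Put
$$L_n=\log\min(r_n,n/r_n).$$
We prove that $r_nw_nL_n\to\lambda\in[0,\infty]$ implies
$$
\sqrt{nw_n}\max_{n^\epsilon\le r\le r_n}(\tilde\nu_{n,r}-\tilde\mu_{n,r})\xrightarrow{\ \mathbb P\ }\sqrt{B\lambda/3}.
$$
The constant $B$ measures the non-additivity of $H$ and equals $\vartheta^2$ for the extremal index. Uniform equivalence therefore fails strictly inside the PoT range. We also find the limit law of the largest standardized difference.

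### 1.1 Probabilistic tools for uniform results

**Cut and merged clusters.** Both estimators contain the same additive statistic. They differ because a block boundary may cut a cluster, and because a block may merge two clusters. Cuts correspond to the boundary clusters of [3]. Merges are the mechanism behind the large blocks results of [3, 4].

**Distant block sizes.** The differences at sizes $r$ and $s$ are almost uncorrelated unless $r/s$ is very close to a fraction with a small denominator. Such pairs are too few to affect the maximum.

**Neighbouring block sizes.** Over the sample, the grids $r\mathbb Z$ and $s\mathbb Z$ drift apart by $x=n|1/r-1/s|$ blocks. For small $x$ the correlation is about $1-3x$. High values therefore come in clumps once $r_n^2$ reaches the order $n\log n$.

### 1.2 Structure of the paper

Section 2 gives the assumptions and the Gaussian results that we use. Section 3 decomposes the estimators, and Section 4 states the main results. The proofs are in three parts: moments (Section 5), correlations between block sizes (Section 6) and limit theorems (Section 7).

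### 1.3 What is missing?

We treat bounded functionals of the exceedances, deterministic thresholds, geometric mixing, and block sizes that grow at least like a power of $n$. The failure of the central limit theorem is a worst-case statement, and a particular selection rule may do better. The block maxima regime $r_nw_n\asymp1$ is not covered.

## 2 Preliminaries

### 2.1 Notation

An *exceedance* is a time $t$ with $|X_t|>u_n$. Put
$$w=w_n,\qquad \pi_i=\mathbb P(|X_0|>u_n,|X_i|>u_n),\qquad \ell=\lceil\log^3n\rceil,\qquad T=\lceil e^{\sqrt{\log n}}\rceil .$$
Thus $T=n^{o(1)}$, while $T$ dominates every power of $\log n$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. A bar over a random variable denotes centring, and $\bar\Phi$ is the standard normal tail. The constant $C$ may change from line to line. Inequalities are meant for large $n$.

### 2.2 Dependence assumptions

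We assume the following throughout.

- **(A1)** The $\beta$-mixing coefficients of $X$ decay geometrically.
- **(A2)** $\lim_{k\to\infty}\limsup_{n\to\infty}w^{-1}\sum_{i=k}^{\ell}i\pi_i=0$.
- **(A3)** $r_nw_n\to0$, and $\min(r_n,nw_n)\ge n^\epsilon$ for some $\epsilon>0$.

Condition (A2) is the anticlustering condition $\mathcal S^{(1)}$ of [3, 4], required only up to lag $\ell$. It does not restrict the block size. Under (A3) it holds for every finitely dependent series. By (A3), we have $w\le n^{-\epsilon}$, $n/r_n\ge n^\epsilon$ and $L_n\asymp\log n$.

If $k$ stretches of the series lie at mutual distance at least $\ell$, their joint law is within $k\beta_\ell$ of the product law in total variation. For $k\le n$ this error is negligible. We call this step *decoupling*. It gives $\pi_i\le2w^2$ for $i\ge\ell$. Hence (A2) also holds with $5\ell$ in place of $\ell$, and
$$\sum_{i\le5\ell}i\pi_i\le Cw,\qquad\sum_{0\le i\le 2r_n}\pi_i\le Cw.\tag{2.1}$$

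### 2.3 Cluster measure and classes of functions

Take a sequence with finitely many entries of norm greater than one. Replace the other entries by $0$ and delete the initial and final zeros. We call the result its *word*. Words of equal length carry the Euclidean topology, and the space of words is the disjoint union over lengths.

Let $Y$ be the tail process [1]. It satisfies $\mathbb P(|Y_i|=1)=0$, and (A2) gives $\sum_i|i|\,\mathbb P(|Y_i|>1)<\infty$. On words, the cluster measure [10] is
$$\nu^*(f)=\mathbb E\big[f(\text{word of }Y)\,\mathbf 1\{\sup\nolimits_{i<0}|Y_i|\le1\}\big].$$
Its mass is $\vartheta>0$.

Throughout, $H$ is a measurable function of the word, with $|H|\le1$ and $H(\emptyset)=0$. We require that long gaps be interchangeable: there is $j_0$ such that, for all words $x,y$, the value of $H$ at $(x,\,j\text{ zeros},\,y)$ is the same for all $j\ge j_0$. Denote this value by $H(x\oplus y)$. For $x=(x_0,\dots,x_{k-1})$ put
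$$H_i^{\rm cut}(x)=H(x_0,\dots,x_{i-1})+H(x_i,\dots,x_{k-1})-H(x),\qquad 1\le i<k,$$
$$H^{\rm mer}(x,y)=H(x\oplus y)-H(x)-H(y),$$
with $H^{\rm cut}_i(x)=0$ for $i\ge k$. We assume that $H$ and all $H_i^{\rm cut}$ are continuous $\nu^*$-a.e., and that $H^{\rm mer}$ is continuous $\nu^*\otimes\nu^*$-a.e. This covers the functionals that give the extremal index and the distributions of cluster size and cluster length.

Define the finite constants
$$A=\sum_{i\ge1}\nu^*\big((H_i^{\rm cut})^2\big),\qquad B=\nu^*\otimes\nu^*\big((H^{\rm mer})^2\big).$$
In the notation of [3], $A=\nu^*(\widetilde H_{\mathcal{BC},2})$. We call $H$ *non-additive* if $B>0$. For the extremal index, $H^{\rm mer}=-1$ and $B=\vartheta^2$.

### 2.4 Gaussian tools

**(G1) Approximation** [5, Proposition 2.1]. Let $S$ be a sum of $k$ independent centred vectors in $\mathbb R^N$, where $4\le k,N\le n$. Suppose that their coordinates are bounded by $M$ and that the coordinates of $S$ have variance one. If $Z$ is centred Gaussian with the covariance of $S$, then
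$$\sup_y|\mathbb P(\max S_j\le y)-\mathbb P(\max Z_j\le y)|\le C(M^2\log^7n)^{1/6}.$$

**(G2) Comparison** [11, Section 4.2]. Let $Z,Z'$ be centred Gaussian vectors with unit variances and correlations $\rho,\rho'$. If $\rho\le\rho'$ entrywise, then $\mathbb P(\max Z_j>y)\ge\mathbb P(\max Z_j'>y)$ (Slepian's inequality). Suppose instead that $\rho'$ arises from $\rho$ by replacing some entries, all of modulus at most $\bar\rho<1$, by zero. Then
$$|\mathbb P(\max Z_j\le y)-\mathbb P(\max Z'_j\le y)|\le C(\bar\rho)\sum|\rho_{ij}|\,e^{-y^2/(1+|\rho_{ij}|)},$$
where the sum is over the replaced entries.

**(G3) The sampled Ornstein–Uhlenbeck process.** Put
$$\Xi(z)=\exp\Big(-2\sum_{k\ge1}k^{-1}\bar\Phi(\sqrt{kz})\Big),\qquad z>0.$$
This function is continuous and increasing, $\Xi(\infty)=1$, and $\Xi(z)\sim2z$ as $z\to0$. Consequently $\Xi(tz)/\Xi(z)\to1$ as $t\to1$, uniformly in $z$.

Let $\xi$ be a centred Gaussian process with covariance $e^{-|t-t'|}$. If $y\to\infty$, $q\to0$ and $kq\to h\in(0,\infty)$, then
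$$\mathbb P\Big(\max_{1\le j\le k}\xi(jq)>y\Big)\sim k\,\bar\Phi(y)\,\Xi(qy^2/2).$$
This is Pickands' theorem [12], [11, Section 12.2]. See [13] for dense and sparse grids, and [14] for the explicit constant.

## 3 Cut and merged clusters

### 3.1 One block

Call an exceedance $t$ a *head* if $[t-\ell,t-1]$ contains no exceedance. Let $\mathbb X_t$ be the word of $u_n^{-1}(X_t,\dots,X_{t+\ell})$. If $[t-\ell,t]$ contains a head $t'$, necessarily unique, put
$$\phi_t=H(t'-1,t]-H(t'-1,t-1].$$
Otherwise put $\phi_t=0$. Note that $\phi_t=0$ unless $t$ is an exceedance.

Let $G(I)=\sum_{t\in I}\phi_t$. By telescoping, each head $t$ contributes at most $2$ in absolute value to $G(I)$. It contributes exactly $H(\mathbb X_t)$ if $[t,t+\ell]\subset I$.

For $b-a\ge\ell$, define the *cut term* $\kappa_a$ and the *merge term* $Q(a,b]$ by
$$\kappa_a=H(a-\ell,a]+H(a,a+\ell]-H(a-\ell,a+\ell],$$
$$H(a,b]=G(a,b]+\kappa_a+Q(a,b].$$
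Let $\mathcal N(W)$ be the largest number of exceedances in $W$ with mutual distances at least $\ell$.

**Lemma 3.1.**

(i) $Q(a,b]$ depends only on the observations in $J=(a-2\ell,b]$, and $|Q(a,b]|\le4\mathcal N(J)\mathbf 1\{\mathcal N(J)\ge2\}$.

(ii) $Q(a,b]=Q(a',b']$ unless some exceedance lies within distance $\ell$ of the segment joining $a,a'$ or of the segment joining $b,b'$.

*Proof.* In (i), the dependence on $J$ and the bound $4+2\mathcal N(J)$ follow from the definitions. Suppose that $\mathcal N(J)\le1$. If $(a,b]$ has no exceedance, all terms vanish. Otherwise the first exceedance $t$ of $J$ satisfies $t>a-\ell$. So $t$ is a head, and all exceedances of $J$ lie in $[t,t+\ell)$.

If $t>a$, then $G(a,b]=H(a,b]$ and $\kappa_a=0$. If $t\le a$, then
$$H(a,b]=H(a,a+\ell],\qquad G(a,b]=H(a-\ell,a+\ell]-H(a-\ell,a].$$
In both cases $Q(a,b]=0$.

In (ii), if there is no such exceedance, both intervals contain the same exceedances and $\kappa_a=\kappa_{a'}=0$. ∎

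### 3.2 Blocks statistics

Put $K_r(i)=\kappa_i+Q(i,i+r]$ and $e_r(i)=\mathbf 1\{r\mid i\}-1/r$, and define
$$V_r=\sum_{i=0}^{n-1}e_r(i)\bar K_r(i),\qquad U_r=\sum_{i=0}^{n-1}\bar K_r(i),\qquad\Delta_r=nw(\tilde\nu_{n,r}-\tilde\mu_{n,r}).$$

**Lemma 3.2.** The maximum over $\ell\le r\le r_n$ of
$$|\Delta_r-V_r|+\big|nw(\tilde\mu_{n,r}-\nu_{n,r})-\bar G(0,n]-U_r/r\big|$$
is bounded in $L^2$.

*Proof.* Let $\mathcal E$ count the exceedances within distance $r_n$ of $0$ or $n$. By (2.1), $\mathbb E\mathcal E^2=O(1)$.

Up to $O(\mathcal E)$, the statistics $nw\tilde\nu_{n,r}$ and $nw\tilde\mu_{n,r}$ are sums of $H(i,i+r]$ over $0\le i<n$, with weights $\mathbf 1\{r\mid i\}$ and $1/r$ respectively. In both sums, the blocks containing a given $t\in[r,n]$ have total weight one. So the $G$-terms add up to $G(0,n]+O(\mathcal E)$ in both.

For the centring, use $nw\nu_{n,r}=\mathbb EG(0,n]+(n/r)\mathbb EK_r(0)$, together with $|\sum_{i<n}e_r(i)|\le1$ and $|\mathbb EK_r(0)|\le1+2rw$. ∎

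## 4 Main results

Theorem 4.1 gives the law of the largest difference. Theorem 4.2 deduces the threshold for uniform equivalence, and Theorem 4.3 applies it to data-driven block sizes. Write $\sigma_r^2=\operatorname{Var}\Delta_r$.

### 4.1 The largest difference

**Theorem 4.1.** Let $B>0$, and suppose that $A>0$ or $\liminf r_n^2w_n>0$. Assume that $nw_n/r_n+nr_nw_n^2\ge n^\epsilon$. Fix $c>1$ and put
$$N_n=\sum_{r_n/c\le r\le r_n}\Xi\Big(\frac{3nL_n}{r^2}\Big).$$
Then, uniformly in $r\in[r_n/c,r_n]$,
$$\sigma_r^2\sim nw_n\Big(\frac Ar+\frac{B\,rw_n}6\Big).\tag{4.1}$$
Moreover, if $N_n\bar\Phi(y_n)\to\tau\in(0,\infty)$, then
$$\mathbb P\Big(\max_{r_n/c\le r\le r_n}\Delta_r/\sigma_r\le y_n\Big)\to e^{-\tau}.$$
The same holds for $-\Delta_r$.

The proof is in Sections 6 and 7.1. The theorem says that the maximum has the same Gumbel asymptotics as that of $N_n$ independent standard normal variables. This effective number of block sizes satisfies
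$$
N_n\sim\begin{cases}(1-1/c)\,r_n,& r_n^2/(n\log n)\to0,\\[2pt] 6(c-1)\dfrac n{r_n}\log\dfrac n{r_n},& r_n^2/(n\log n)\to\infty.\end{cases}
$$
It depends neither on $H$ nor on the law of $X$. In particular, the transition from small to large blocks at $r_n^2w_n\asymp1$, visible in (4.1), leaves it unchanged.

### 4.2 The threshold for uniform equivalence

Let $\underline r_n$ be integers with $n^\epsilon\le\underline r_n\le r_n/2$.

**Theorem 4.2.** If $B>0$ and $r_nw_nL_n\to\lambda\in[0,\infty]$, then
$$\sqrt{nw_n}\max_{\underline r_n\le r\le r_n}(\tilde\nu_{n,r}-\tilde\mu_{n,r})\xrightarrow{\ \mathbb P\ }\sqrt{B\lambda/3}.$$
The corresponding minimum converges to $-\sqrt{B\lambda/3}$.

*Proof.* Write $\lambda_n=r_nwL_n$. Apply Lemma 5.5 below to each $r$ at its own scale $R=r$, take a union bound, and use Lemma 3.2. For every $c\ge1$ this gives
$$\max_{n^\epsilon\le r\le r_n/c}|\Delta_r|/\sqrt{nw}\le C_0\sqrt{\lambda_n/c}+o_{\mathbb P}(1),\tag{4.2}$$
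with $C_0$ independent of $c$. Taking $c=1$ settles the case $\lambda=0$.

If $\lambda>0$, then $r_nw\ge1/(C\log n)$. Hence $r_n^2w\to\infty$, and Theorem 4.1 applies with a smaller $\epsilon$. On $[r_n/c,r_n]$ it gives $\sigma_r^2\sim Bnrw^2/6$ and $\max\Delta_r/\sigma_r=(1+o_{\mathbb P}(1))\sqrt{2L_n}$. Therefore
$$(1+o_{\mathbb P}(1))\sqrt{\frac{B\lambda_n}{3c}}\le\max_{r_n/c\le r\le r_n}\frac{\Delta_r}{\sqrt{nw}}\le(1+o_{\mathbb P}(1))\sqrt{\frac{B\lambda_n}3}.$$
Let $c\downarrow1$ for the lower bound. For the upper bound, take $c$ large and use (4.2). The same argument applies to $-\Delta_r$. ∎

### 4.3 Data-driven block sizes

A *selection rule* is any sequence of random integers $\hat r_n\in[\underline r_n,r_n]$.

**Theorem 4.3.**

(i) For every selection rule,
$$\sqrt{nw_n}\,(\tilde\mu_{n,\hat r_n}-\nu_{n,\hat r_n})\xrightarrow{\ d\ }N(0,\nu^*(H^2)).$$

(ii) Let $B>0$. The same convergence holds with $\tilde\nu$ in place of $\tilde\mu$ for every selection rule if and only if $r_nw_n\log n\to0$.

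(iii) Let $B>0$ and $r_nw_nL_n\to\lambda<\infty$. If $\hat r_n$ maximizes $\tilde\nu_{n,r}-\tilde\mu_{n,r}$, then
$$\sqrt{nw_n}\,(\tilde\nu_{n,\hat r_n}-\nu_{n,\hat r_n})\xrightarrow{\ d\ }N\big(\sqrt{B\lambda/3},\ \nu^*(H^2)\big).$$

*Proof.* Part (i) follows from Lemma 3.2 and Proposition 7.1. Combining it with Theorem 4.2 gives (iii) and the sufficiency in (ii). For necessity, pass to a subsequence on which $r_nw_nL_n\to\lambda\in(0,\infty]$, and use the rule in (iii). ∎

**Example 4.4.** Let $X_j=\xi_j\vee\xi_{j+1}$ with i.i.d. Pareto $\xi_j$, so that $\vartheta=1/2$. For the extremal index functional, consider the logarithmic estimator of [15] with $w$ known:
$$\hat\vartheta_r=\frac{\log(1-rw\tilde\nu_{n,r})}{r\log(1-w)}.$$
At $\nu_{n,r}$ this transformation equals $1/2+1/(2r)$. Its derivative tends to one, uniformly in $r\le r_n$ and on bounded sets.

Take $w=n^{-1/2}$, $\underline r_n\sim n^{1/3}$ and $r_n\sim2\lambda\sqrt n/\log n$, where $0<\lambda<\infty$. By Lemma 5.5 and Theorem 4.3(i), every deterministic sequence of block sizes in this range gives $n^{1/4}(\hat\vartheta_r-1/2)\to N(0,1/2)$ in distribution. However,
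$$n^{1/4}\big(\max\nolimits_r\hat\vartheta_r-1/2\big)\xrightarrow{\ d\ }N\big(\sqrt{\lambda/12},\,1/2\big).$$
With sliding blocks, the maximum still has the limit $N(0,1/2)$.

## 5 Proofs I - Moments of cut and merge terms

Fix $c>1$ and a scale $R\in[n^{\epsilon/2},r_n]$. A *block* is an interval with length in $[R,cR]$. A *window* is an interval of length at most $CR$. Put
$$m=n/R,\qquad p=w+R^2w^2,\qquad v=mp.$$
All bounds are uniform in $R$.

### 5.1 Counting clusters

**Lemma 5.1.** Let $W$ be a window. Then $\mathbb P(\mathcal N(W)\ge\log n)$ is negligible. If $\mathcal B\subset W$ is a union of boundedly many intervals of total length $D$, then for $k=2,3$,
$$\mathbb E\big[\mathcal N(W)^2;\ \mathcal N(W)\ge k,\ \mathcal B\text{ contains an exceedance}\big]\le C(D+\ell)w(Rw)^{k-1}.$$

*Proof.* For $j\le\lceil\log n\rceil$ we have $j\beta_\ell\le w^j$. So $j$ given times at mutual distance at least $\ell$ are all exceedances with probability at most $2w^j$. Hence $\mathbb P(\mathcal N(W)\ge j)\le2(|W|w)^j/j!$, which proves the first claim.

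Suppose that $\mathcal N(W)=j$ and that $\mathcal B$ contains an exceedance. By maximality, a separated family of $j$ exceedances has a member within distance $\ell$ of $\mathcal B$. The probability of this is at most $C(D+\ell)w(|W|w)^{j-1}/(j-1)!$. Multiply by $j^2$ and sum over $k\le j\le\log n$. Larger $j$ contribute negligibly. ∎

**Lemma 5.2.** The measures $\nu_n^\circ=w^{-1}\mathbb P(0\text{ is a head},\ \mathbb X_0\in\cdot)$ converge weakly to $\nu^*$. In particular, $B_n:=\nu_n^\circ\otimes\nu_n^\circ((H^{\rm mer})^2)\to B$.

*Proof.* Replace $\ell$ by a fixed $k$ in the definitions of a head and of $\mathbb X_0$. This changes the measure by at most $Cw^{-1}\sum_{i=k}^\ell\pi_i$ in total variation. For fixed $k$, convergence follows from the definition of $Y$ and from $\mathbb P(|Y_i|=1)=0$. Now let $k\to\infty$ and use (A2). ∎

### 5.2 Cut terms

**Lemma 5.3.** We have $\mathbb P(\kappa_0\ne0)\le Cw$ and $\operatorname{Var}(\kappa_0)/w\to A$. Moreover,
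$$\lim_{k\to\infty}\limsup_{n\to\infty}\max_{k\le|h|\le3\ell}|\operatorname{Cov}(\kappa_0,\kappa_h)|/w=0.$$

*Proof.* Let $E_k$ be the event that there are exceedances $t\le0<t'$ with $k\le t'-t\le5\ell$. Then $\mathbb P(E_k)\le\sum_{i=k}^{5\ell}i\pi_i$. We have $\{\kappa_0\ne0\}\subset E_1$, and $\{\kappa_0\kappa_h\ne0\}\subset E_k$ for $k\le h\le3\ell$. Since $|\kappa_0|\le3$, the first and last claims follow.

Off $E_k$, the exceedances in $(-2\ell,2\ell]$ either lie on one side of the boundary between $0$ and $1$, or have diameter less than $k$. In both cases
$$\kappa_0^2=\sum_{i=1}^k\mathbf 1\{1-i\text{ is a head}\}\,H_i^{\rm cut}(\mathbb X_{1-i})^2 .$$
Both sides are always at most $9$. Take expectations, apply Lemma 5.2 and let $k\to\infty$. ∎

### 5.3 Merge terms

**Lemma 5.4.** Let the blocks $I,I',J$ and the point $a$ lie in a common window. Let $D$ be the sum of the distances between corresponding endpoints of $I$ and $I'$.

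(i) We have
$$\|Q(I)\|_2\le CRw,\qquad\|Q(I)-Q(I')\|_2^2\le CRw^2(D+\ell),\qquad|\operatorname{Cov}(\kappa_a,Q(I))|\le C\ell Rw^2.$$

(ii) Write $\operatorname{Cov}(Q(I),Q(J))=\frac12B_nw^2|I\cap J|^2+\operatorname{err}(I,J)$. Then
$$|\operatorname{err}(I,J)|\le CRw^2(\ell+R^2w),\qquad|\operatorname{err}(I,J)-\operatorname{err}(I',J)|\le CRw^2(\ell+DRw).$$

*Proof.* Let $W$ be a window containing the $3\ell$-neighbourhoods of the blocks and of $a$. Part (i) follows from Lemmas 3.1 and 5.1. For $\mathcal B$ take, in turn, $W$, the set in Lemma 3.1(ii), and $(a-\ell,a+\ell]$. The same argument gives $\mathbb E|Q(I)|\le CR^2w^2$ and $\mathbb E|Q(I)-Q(I')|\le CRw^2(D+\ell)$. So all products of means in (i) and (ii) lie within the stated bounds.

For (ii), let $\Sigma(I,J)$ be the sum of $H^{\rm mer}(\mathbb X_t,\mathbb X_{t'})^2$ over heads $t,t'\in I\cap J$ with $t'-t\ge3\ell$. By decoupling,
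$$\mathbb E\Sigma(I,J)=\tfrac12B_nw^2|I\cap J|^2+O(\ell Rw^2).$$
The variable $\Gamma(I,J)=Q(I)Q(J)-\Sigma(I,J)$ is bounded in modulus by $C\mathcal N(W)^2\mathbf 1\{\mathcal N(W)\ge2\}$.

On $\{\mathcal N(W)=2\}$, discard the outcomes in which an exceedance of $W$ is within $2\ell$ of an endpoint of $I$, $J$ or $W$. Also discard those in which two exceedances of $W$ are at a distance in $[\ell,3\ell]$. The discarded probability is $O(\ell Rw^2)$.

In the remaining outcomes, the exceedances form two groups of diameter less than $\ell$, more than $3\ell$ apart, starting at heads $t<t'$. Each group is wholly inside or wholly outside each of the two blocks, and the cut terms vanish. Thus
$$Q(I)=H^{\rm mer}(\mathbb X_t,\mathbb X_{t'})\mathbf 1\{t,t'\in I\},$$
likewise for $J$, and $\Gamma(I,J)=0$.

By Lemma 5.1, the event $\{\mathcal N(W)\ge3\}$ contributes $O(R^3w^3)$ to $\mathbb E|\Gamma(I,J)|$. It contributes $O((D+\ell)R^2w^3)$ to $\mathbb E|\Gamma(I,J)-\Gamma(I',J)|$, because this difference vanishes unless the set in Lemma 3.1(ii) contains an exceedance. ∎

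### 5.4 Sums

Lemmas 5.3 and 5.4 give $\|K_r(i)\|_2^2\le Cp$ for $r\in[R,cR]$. Also, $|K_r(i)|\le Cn$ always, and $|K_r(i)|\le5\log n$ outside an event of negligible probability. Whenever bounded summands are needed, we clip $K_r(i)$ at $\pm5\log n$ and recentre. The resulting errors are negligible.

Divide $[0,n)$ into consecutive *cells* of $\lceil2cR\rceil$ indices, the last possibly shorter. For a set $\mathcal K$ of cells, let $V_r(\mathcal K)$ be the part of the sum $V_r$ indexed by these cells.

**Lemma 5.5.** For $r\in[R,cR]$ we have $\|V_r(\mathcal K)\|_2^2\le C|\mathcal K|p$ and
$$\mathbb P\Big(|V_r(\mathcal K)|>C\big(\sqrt{|\mathcal K|p\log n}+\log^2n\big)\Big)\le n^{-2}.$$

*Proof.* The sum of $|e_r(i)|$ over a cell is bounded. So each cell contributes a centred variable with variance at most $Cp$ and modulus at most $C\log n$. Non-adjacent cells use observations at distance at least $\ell$. Treat odd and even cells separately, decouple, and apply Bernstein's inequality. ∎

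## 6 Proofs II - Correlations between block sizes

Here and in Section 7.1 we assume the hypotheses of Theorem 4.1, set $R=r_n/c$, and take $r,s\in[R,cR]$.

For a function $\gamma$ on $\mathbb Z$ supported in $[-CR,CR]$, put
$$\Lambda(\gamma)=\sum_{0\le i,j<n}e_r(i)e_s(j)\gamma(j-i),\qquad F_\gamma(i)=\sum_{l\in\mathbb Z}\gamma(ls-i)-\frac1s\sum_h\gamma(h).$$
Extending $j$ to $\mathbb Z$ costs $O(\|\gamma\|_\infty)$ and turns the sum over $j$ into $F_\gamma(i)$. The function $F_\gamma$ is $s$-periodic, has mean zero and is $O(\|\gamma\|_\infty)$. Therefore
$$\Lambda(\gamma)=\sum_{0\le k<n/r}F_\gamma(kr)+O(\|\gamma\|_\infty),\qquad|\Lambda(\gamma)|\le Cm\|\gamma\|_\infty.\tag{6.1}$$

Let
$$\gamma_1(h)=\operatorname{Cov}(\kappa_0,\kappa_h)\mathbf 1\{|h|\le3\ell\},\qquad\gamma_2(h)=\operatorname{Cov}(Q(0,r],Q(h,h+s])\mathbf 1\{|h|\le2cR\}.$$
The omitted covariances are negligible. By Lemma 5.4(i), the mixed covariances are $O(\ell Rw^2)=O(p\ell\sqrt w)$. Hence
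$$\operatorname{Cov}(V_r,V_s)=\Lambda(\gamma_1)+\Lambda(\gamma_2)+O(v/T).\tag{6.2}$$

### 6.1 Limiting covariances

Let $P(t)=\{t\}^2-\{t\}+1/6$, where $\{t\}$ is the fractional part, and let $\Psi(x)=6\int_0^1P(xt)\,dt$. The function $\Psi$ is continuous, $\Psi(0)=1$, $|\Psi(x)|<1$ for $x>0$, and $\Psi(\infty)=0$. The next computation is related to the classical Franel–Landau formula for inner products of dilated sawtooth functions.

**Lemma 6.1.** If $r/s\to\alpha$, then
$$\operatorname{Cov}(V_r,V_s)=Anw\frac{\gcd(r,s)}{rs}+\frac B6nw^2\min(r,s)\,\psi+o(v).$$
Here $\psi=0$ if $\alpha$ is irrational, and $\psi=\Psi(n|a/r-b/s|)/(ab)$ if $\alpha=a/b$ in lowest terms.

*Proof. Cut terms.* Let $g=\gcd(r,s)$, and let $M_h$ count the $k\in[0,n/r)$ with $s\mid kr+h$. By (6.1), $\Lambda(\gamma_1)=\sum_hM_h\gamma_1(h)+o(mw)$. We have $M_0=ng/(rs)+O(1)$. For fixed $h\ne0$, the count $M_h$ vanishes unless $g\mid h$, so $M_h\le1+n|h|/(rs)=o(m)$. Finally, $\sum_{|h|\le3\ell}M_h\le Cm$. Lemma 5.3 now gives the first term.

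*Merge terms.* Let $f_\alpha(z)$ be the function $\sum_l|(z,z+\alpha]\cap(l,l+1]|^2$ minus its mean over a period, where the intervals are now real. It is Lipschitz in $(\alpha,z)$ for $\alpha\in[1/c,c]$. Lemma 5.4(ii) and (6.1) give
$$\Lambda(\gamma_2)=\tfrac12Bw^2s^2\sum_{0\le k<n/r}f_{r/s}(kr/s)+o(v).$$

If $\alpha$ is irrational, Weyl's theorem gives $j^{-1}\sum_{k<j}f_\alpha(z+k\alpha)\to0$ as $j\to\infty$, uniformly in $z$. Split the sum above into groups of $j$ terms, and let $n\to\infty$ and then $j\to\infty$. This shows that the sum is $o(m)$.

Let $\alpha=a/b$ and $\mu=\min(a,b)$. For $y\in(0,1)$, the non-zero lengths $|(y+k,y+k+a]\cap(0,b]|$, $k\in\mathbb Z$, are $j+y$ and $j+1-y$ for $0\le j<\mu$, together with $\mu$ repeated $|a-b|$ times. Their squares sum to $2\mu P(y)$ plus a constant. Rescaling gives
$$\frac1b\sum_{k<b}f_\alpha(z+k\alpha)=2\mu b^{-3}P(bz).$$
Put $\delta=br/s-a$, which tends to zero. Grouping $b$ terms at a time, we obtain
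$$\sum_{k<n/r}f_{r/s}(kr/s)=2\mu b^{-3}\sum_{k<n/r}P(k\delta)+o(m)=\frac{n\mu}{3rb^3}\Psi(n|\delta|/r)+o(m).$$
Since $s^2\mu/(rb^3)\sim\min(r,s)/(ab)$, this is the second term. ∎

Taking $r=s$ and using Lemma 3.2 proves (4.1). In particular, $\sigma_r^2\asymp v$.

Put $x(r,s)=n|1/r-1/s|$. For every $x_0>0$ there is $\bar\rho<1$ such that, for large $n$,
$$|\operatorname{Corr}(V_r,V_s)|\le\bar\rho\qquad\text{whenever }x(r,s)\ge x_0.\tag{6.3}$$
To see this, pass to a subsequence with $r/s\to\alpha$. Since $r\ne s$, we have $\gcd(r,s)\le\sqrt{rs/2}$. Also $|\psi|\le1/2$ if $\alpha\ne1$. Lemma 6.1 and the Cauchy–Schwarz inequality then bound the upper limit by $\max(2^{-1/2},\sup_{x\ge x_0}|\Psi(x)|)<1$.

### 6.2 Distant block sizes

The $o(v)$ error in Lemma 6.1 is too large to control a maximum, so we need two quantitative estimates. Call $(r,s)$ *resonant* if $|r/s-a/b|\le T/m$ for some fraction with $1\le b<T$.

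**Lemma 6.2.** If $(r,s)$ is not resonant, then $|\operatorname{Corr}(V_r,V_s)|\le CT^{-1/2}$.

*Proof.* We use the argument behind the Denjoy–Koksma inequality. Dirichlet's theorem gives coprime $a,b$ with $b\le m/T$ and $|r/s-a/b|\le T/(bm)\le b^{-2}$. By assumption $b\ge T$. Modulo $s$, any $b$ consecutive points $kr$ can therefore be matched with the points of a regular grid of mesh $s/b$, each moving by at most $s/b$.

We have $|F_{\gamma_1}(i)|\le Cw(\mathbf 1\{\operatorname{dist}(i,s\mathbb Z)\le3\ell\}+\ell/R)$. So the average of $F_{\gamma_1}$ over these $b$ points is $O(w(1/b+\ell/R))$.

By Lemma 5.4(i) and the Cauchy–Schwarz inequality,
$$|F_{\gamma_2}(i)-F_{\gamma_2}(i')|\le Cp\sqrt{(|i-i'|+\ell)/R}.$$
Since $F_{\gamma_2}$ has mean zero, its average over the $b$ points is $O(p\sqrt{1/b+\ell/R})$.

Split the sum in (6.1) into groups of $b$ terms. At most $b\le m/T$ terms are left over. Since $\ell/R\le1/T$, the claim follows from (6.2). ∎

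### 6.3 Neighbouring block sizes

**Lemma 6.3.** If $R^2\ge n$, then uniformly over pairs with $x=x(r,s)\le1/2$,
$$1-\operatorname{Corr}(V_r,V_s)=3x\,(1+O(x)+o(1))+O(1/T).$$

*Proof.* Let $r<s$, so that $s-r=xrs/n=O(R/m)$. Put $I_k=(kr,kr+r]$, $I_k'=(ks,ks+s]$ and $\zeta_k=Q(I_k)-Q(I'_k)$. We first show that
$$\Big\|V_r-V_s-\sum_{0\le k<n/s}\bar\zeta_k\Big\|_2=O(\sqrt v/T).\tag{6.4}$$
Three kinds of terms are left out.

- The cut terms have variance $O(mw)$, and $mw/v\le1/(R^2w)\le n^{-\epsilon}$.
- At most one disjoint block is unpaired. Its merge term has variance $O(v/m)$.
- In the sliding terms $\sum_i(\bar Q(i,i+r]/r-\bar Q(i,i+s]/s)$, each summand has squared norm $O(w^2(1/m+\ell/R))$ by Lemma 5.4(i). Covariances at lags beyond $2cR$ are negligible. So the variance is $O(v(1/m+\ell/R))$.

This proves (6.4).

Corresponding endpoints of $I_k$ and $I_k'$ differ by $g_k=k(s-r)$ and $g_{k+1}$, both at most $2xr$. The covariance of $\zeta_k$ and $\zeta_l$ is negligible for $|k-l|\ge3$. Expand the other covariances by Lemma 5.4(ii). The error terms occur in differences, so together they contribute $O(v(\ell/R+xRw))$.

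For the main terms, $|I_k\cap I'_k|=r-g_k$, while overlaps of blocks with different indices are $O(xR)$. They add up to
$$\tfrac12B_nw^2\sum_{k<n/s}\big[r^2+s^2-2(r-g_k)^2+O(x^2R^2)\big]=Bnrw^2x\,(1+O(x)+o(1)),$$
because $\sum_{k<n/s}4rg_k\sim2nrx$. Here $R^2w\to\infty$, so $\operatorname{Var}V_r\sim Bnrw^2/6$. Thus
$$\operatorname{Var}(V_r-V_s)/\operatorname{Var}V_r=6x\,(1+O(x)+o(1))+O(1/T).$$

It remains to check that $|\operatorname{Var}V_r-\operatorname{Var}V_s|=O(v/T)$. By (6.1) and (6.2) with equal block sizes,
$$\operatorname{Var}V_r=\frac nr\Big[\sum_l\operatorname{Cov}(Q(0,r],Q(lr,lr+r])-\frac1r\sum_h\operatorname{Cov}(Q(0,r],Q(h,h+r])\Big]+O(v/T),$$
where only $|l|\le C$ and $|h|\le CR$ need be kept. Replacing $r$ by $s$ moves every endpoint by $O(R/m)$. By Lemma 5.4(i), the bracket changes by $O(p\sqrt{1/m+\ell/R})=O(p/T)$. Since the bracket is $O(p)$ and $|n/r-n/s|\le1/2$, the claim follows. ∎

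## 7 Proofs III - Limit theorems

### 7.1 Proof of Theorem 4.1

Write $y=y_n$. We have $N_n\asymp\min(R,m\log n)$. Hence $y^2\sim2L_n$ and $e^{-y^2}\le C\log n/N_n^2$. Changing $y$ by $o(1/y)$ does not change the limit $\tau$, so errors of size $o_{\mathbb P}(1/y)$ in the maximum may be ignored.

*Step 1: Gaussian approximation.* Delete every $T$-th cell from $V_r$. By Lemma 5.5 and $v\ge n^\epsilon/C$, the deleted part has norm $O(\sqrt{v/T})$, and its maximum modulus over $r$ is $O_{\mathbb P}(\sqrt{v\log n/T})$.

Decouple the remaining runs of cells. Each contributes at most $CT\log n$ in modulus to every coordinate. By Lemma 3.2, the standard deviation of their sum is $\sigma_r(1+O(T^{-1/2}))$. Since $\max_r|V_r|=O_{\mathbb P}(\sqrt{v\log n})$, the maximum of the standardized sums differs from $\max_r\Delta_r/\sigma_r$ by $O_{\mathbb P}(\sqrt{\log n/T})=o_{\mathbb P}(1/y)$.

Apply (G1) with $M=CT\log n/\sqrt v$. It now suffices to prove the theorem for a centred Gaussian vector $(Z_r)$ with unit variances and correlations
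$$\rho_{rs}=\operatorname{Corr}(V_r,V_s)+O(T^{-1/2}).$$
We follow the comparison and blocking method of Berman and Pickands; compare [9] for stationary Gaussian arrays.

*Step 2: thinning.* Let $g=\lceil R^2/(n\log^3n)\rceil$, and let $\mathcal R$ be the set of multiples of $g$ in $[R,cR]$. If $g>1$, Lemma 6.3 gives for each $r$ some $s\in\mathcal R$ with $\mathbb E(Z_r-Z_s)^2\le C\log^{-3}n$. By a union bound, restricting the maximum to $\mathcal R$ changes it by $O_{\mathbb P}(1/\log n)=o_{\mathbb P}(1/y)$.

Distinct points of $\mathcal R$ satisfy $x(r,s)\ge c^{-2}\log^{-3}n$. Moreover,
$$|\mathcal R|\le CN_n\log^2n,\qquad\sum_{r\in\mathcal R}\Xi(3ngL_n/r^2)\sim N_n.\tag{7.1}$$
The last relation is trivial for $g=1$. For $g>1$ the arguments of $\Xi$ tend to zero, and it follows from $\Xi(z)\sim2z$.

*Step 3: independent segments.* By passing to subsequences, assume that $R^2/n$ is bounded or tends to infinity. In the first case $g=1$, and we call each point of $\mathcal R$ a segment.

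In the second case, fix a small $h>0$. Divide $\mathcal R$ alternately into *segments* of $k=\lceil hR^2/(ng)\rceil$ points and *gaps* of $\lceil hk\rceil$ points. Here $k\to\infty$ and $k\le C\log^3n$. An incomplete last piece may be dropped, since $k\bar\Phi(y)\to0$.

In both cases, $x(r,s)$ is bounded away from zero for points in different segments. By (6.3), their correlations are at most some $\bar\rho<1$ in modulus. Use (G2) to replace these correlations by zero. By Lemma 6.2, the non-resonant pairs contribute at most
$$C|\mathcal R|^2T^{-1/2}e^{-y^2}\le CT^{-1/2}\log^5n\to0.$$
There are $O(T^2)$ relevant fractions with denominator less than $T$. So each $s$ has at most $CT^2(1+TR/(mg))=n^{o(1)}$ resonant partners in $\mathcal R$. The resonant pairs therefore contribute at most
$$n^{o(1)}N_n^{1-2/(1+\bar\rho)}\to0,$$
since $N_n\ge n^\epsilon/C$. The segments may thus be treated as independent. If $R^2/n$ is bounded, then $N_n\sim|\mathcal R|$ and the proof is complete.

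*Step 4: one segment.* Let $R^2/n\to\infty$. Consider a segment or gap that starts at $r$ and has $k'$ points. Put $q=3ng/r^2$. Then $q\to0$, and for fixed $h$ the product $k'q$ stays in a compact subset of $(0,\infty)$.

By Lemma 6.3, two points $j$ steps apart have correlation $1-jq(1+O(h))$ for large $n$. The additive errors are absorbed because $q\ge\log^{-3}n/C$. This correlation lies between $e^{-jq(1+Ch)}$ and $e^{-jq(1-Ch)}$. By Slepian's inequality and (G3), the probability that $Z$ exceeds $y$ on the piece is
$$k'\,\bar\Phi(y)\,\Xi(3ngL_n/r^2)\,(1+\eta).$$
Here $\eta\to0$, uniformly over the pieces, as first $n\to\infty$ and then $h\to0$.

These probabilities tend to zero uniformly. By (7.1), their sum over all pieces is $\tau(1+\eta)$, with $\eta$ of the same kind. The gaps account for a fraction $O(h)$ of this sum. Use a union bound for the gaps and independence for the segments. Letting $n\to\infty$ and then $h\to0$ gives $\mathbb P(\max Z_r\le y)\to e^{-\tau}$.

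The proof for $-\Delta_r$ is identical. ∎

### 7.2 Sliding blocks

**Proposition 7.1.** We have
$$\max_{\underline r_n\le r\le r_n}\frac{|U_r|}{r\sqrt{nw}}\xrightarrow{\ \mathbb P\ }0,\qquad\frac{\bar G(0,n]}{\sqrt{nw}}\xrightarrow{\ d\ }N(0,\nu^*(H^2)).$$

*Proof.* Write $U_{r+1}-U_r=\sum_{i<n}\bar\eta_i$, where
$$\eta_i=H(i,t]-H(i,t-1]-\phi_t,\qquad t=i+r+1.$$
This variable is bounded by $4$ and vanishes unless $t$ is an exceedance. It also vanishes if $(i,t-\ell]$ has no exceedance, because the first exceedance of $(t-\ell,t]$ is then a head.

Decoupling gives $\mathbb E|\eta_0|\le Crw^2$ and $\mathbb E|\eta_0\eta_h|\le C(rw\pi_h+\beta_\ell)$ for $h\ge0$. Covariances at lags beyond $2r$ are negligible. By (2.1),
$$\|U_{r+1}-U_r\|_2^2\le Cnrw^2.$$
The bound on $\|K_r(i)\|_2$ also gives $\|U_r\|_2^2\le Cnr(w+r^2w^2)$. Consequently,
$$\Big\|\max_r\frac{|U_r|}r\Big\|_2\le\frac{\|U_{\underline r_n}\|_2}{\underline r_n}+\sum_{r=\underline r_n}^{r_n-1}\frac{\|U_{r+1}-U_r\|_2}r\le C\sqrt{nw}\,\big(\underline r_n^{-1/2}+\sqrt{r_nw}\big).$$
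This proves the first claim.

For the second, put $\chi_t=H(\mathbb X_t)\mathbf 1\{t\text{ is a head}\}$, so that $G(0,n]=\sum_{t=1}^n\chi_t+O(1)$. Heads are more than $\ell$ apart. Hence $\operatorname{Cov}(\chi_0,\chi_h)$ is $O(w^2)$ for $0<h<3\ell$, and it is negligible for larger $h$. A sum of $j\le n$ distinct variables $\chi_t$ therefore has variance $jw(\nu_n^\circ(H^2)+O(\ell w))$.

Divide $[1,n]$ into runs of length $\ell^2$, separated by gaps of length $3\ell$. The gaps contribute variance $o(nw)$. The runs can be decoupled, and their sums are bounded by $\ell^2=o(\sqrt{nw})$. Lindeberg's theorem and Lemma 5.2 complete the proof. ∎
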